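# A SHORT PROOF OF STRONG CONVERGENCE OF A KRASNOSELSKII-TYPE ALGORITHM FOR VARIATIONAL INEQUALITY AND CONVEX FEASIBILITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of a theorem of Chidume, Adamu and Okereke in uniformly smooth and 2-uniformly convex real Banach spaces. The theorem concerns an anchored subgradient extragradient algorithm with a small constant step and vanishing, nonsummable anchor weights. It states that the iterates converge strongly to a fixed point of a relatively nonexpansive map that solves a monotone, Lipschitz variational inequality, provided such a point exists. The proof consists of one recursive inequality and one weak compactness argument. It needs no preliminary bound on the iterates, no division into cases and no auxiliary lemma on real sequences. The extension to countable families of maps follows from the same identity.

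**Keywords.** Generalized projection; Halpern iteration; Relatively nonexpansive map; Subgradient extragradient method; Variational inequality problem.

**2020 Mathematics Subject Classification.** 47H05, 47H09, 47J20, 47J25.

## 1. Introduction

Throughout, $E$ is a real Banach space with dual $E^*$, and $C\subset E$ is nonempty, closed and convex. A map $A:E\to E^*$ is called

- *$k$-Lipschitz* if $\|Ax-Ay\|\le k\|x-y\|$ for all $x,y\in E$;
- *monotone on $C$* if $\langle x-y,Ax-Ay\rangle\ge0$ for all $x,y\in C$.

The *variational inequality problem* asks for an element of
$$VI(C,A)=\{u\in C:\langle v-u,Au\rangle\ge0,\ \forall v\in C\}.$$
We seek one that also lies in the fixed point set $F(S)$ of a map $S$. Prescribing countably many convex fixed point sets leads to a *convex feasibility problem*.

Korpelevich [13] treated monotone Lipschitz problems by the extragradient method, which projects twice onto $C$ in each iteration. Working in Hilbert spaces, Censor, Gibali and Reich [7] showed that a half-space can be used for the second projection, and proved weak convergence. Kraikaew and Saejung [14] obtained strong convergence by adding the anchor of Halpern [10], and included a fixed point constraint. Banach space versions are due to Cai *et al.* [6] for the variational inequality, and to Chidume, Adamu and Okereke [9] for the combined problem.

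The usual analysis of such algorithms, followed in [9], has four parts. First, the iterates are shown to be bounded. Second, the error $a_n$ relative to the intended limit $q$ is shown to satisfy a linearized estimate
$$a_{n+1}\le(1-\gamma_n)a_n+2\gamma_n\langle z_n-q,Jx_0-Jq\rangle \tag{1.1}$$
(the notation is fixed below). Third, separate estimates control the residuals. Fourth, the lemmas of Xu [21] and Maingé [15] are applied in two cases, according as $\{a_n\}$ is eventually nonincreasing or not. The shortest treatments we know move this last part into a lemma on real sequences, as in Saejung and Yotkaew [18] and He and Yang [11], or into a general convergence theorem, as in Aoyama, Kimura and Kohsaka [2]. See also [4, Lemma 3.1] and Remark 3.2 below.

In this paper, we prove the main theorem of [9], with its hypotheses and conclusion unchanged, without linearizing. We keep the exact contribution of the anchor, which is $\phi(q,x_0)-\phi(z_n,x_0)$. This quantity is bounded above by a constant, and it is positive only when $z_n$ is closer to $x_0$, in the sense of $\phi$, than every solution. Hence the iterations that fail to make the desired progress automatically have bounded iterates and vanishing residuals. Infinitely many of them would produce a solution closer to $x_0$ than the closest one.

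## 2. Preliminaries

From now on, $E$ is uniformly smooth and 2-uniformly convex. The latter means that, for some $\kappa>0$, all unit vectors $u,v$ satisfy $1-\frac12\|u+v\|\ge\kappa\|u-v\|^2$. The *normalized duality map* $J$ is determined by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$. Beyond elementary functional analysis, we use only these textbook facts (see, e.g., [19]):

- $E$ is reflexive and strictly convex, and $J:E\to E^*$ is a bijection.
- $2J$ is the derivative of $\|\cdot\|^2$, and $J$ is uniformly continuous on bounded sets.

Following Alber [1], put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
The function $\phi(\cdot,y)$ is continuous, strictly convex and coercive. In particular, it is weakly lower semicontinuous. Fix any constant $\alpha>0$ such that

**P1:** $\alpha\|x-y\|^2\le\phi(x,y)$ for all $x,y\in E$.

This is the constant in the step size condition of [9]. Expanding the definition of $\phi$ gives the three-point identity

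**P2:** $\phi(u,w)=\phi(u,x)-\phi(w,x)+2\langle u-w,Jx-Jw\rangle$.

If $Jw=\tau Jx+(1-\tau)Jy$ with $\tau\in[0,1]$, then averaging P2 for $x$ and for $y$ cancels the last term:

**P3:** $\phi(u,w)=\tau[\phi(u,x)-\phi(w,x)]+(1-\tau)[\phi(u,y)-\phi(w,y)]$.

**Remark 2.1.** The existence of $\alpha$ is well known [20] and can be checked directly. Write $x=su$ and $y=tv$, with $s,t\ge0$ and unit vectors $u,v$. Since $1-\langle u,Jv\rangle\ge2-\|u+v\|\ge2\kappa\|u-v\|^2$, we have
$$\phi(x,y)\ge(s-t)^2+4\kappa st\|u-v\|^2.$$
Also $\|x-y\|\le|s-t|+\min\{s,t\}\|u-v\|$. Thus $\min\{\frac12,2\kappa\}$ is one admissible value of $\alpha$.

**Definition 2.1.** For a nonempty, closed and convex set $D\subset E$, the *generalized projection* $\Pi_Dx$ is the unique minimizer of $\phi(\cdot,x)$ on $D$.

If $w=\Pi_DJ^{-1}\xi$ and $v\in D$, then the derivative of $\phi(\cdot,J^{-1}\xi)$ at $w$ in the direction $v-w$ is nonnegative. That is,
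$$\langle v-w,\xi-Jw\rangle\le0,\quad\forall v\in D. \tag{2.1}$$

**Definition 2.2.** A map $S:E\to E$ is *relatively nonexpansive* if

(i) $F(S)\ne\emptyset$;

(ii) $\phi(u,Sx)\le\phi(u,x)$ for all $u\in F(S)$ and $x\in E$;

(iii) $v_n\rightharpoonup v$ and $v_n-Sv_n\to0$ imply $v\in F(S)$.

**Lemma 2.1** (Minty [16]). *Let $A$ be Lipschitz and monotone on $C$, and let $p\in C$. Then $p\in VI(C,A)$ if and only if $\langle v-p,Av\rangle\ge0$ for all $v\in C$.*

*Proof.* Necessity follows from $\langle v-p,Av\rangle\ge\langle v-p,Ap\rangle$. For sufficiency, replace $v$ by $p+s(v-p)$ with $0<s<1$, divide by $s$, and let $s\to0$. □

**Remark 2.2.** For such $A$ and relatively nonexpansive $S$, the set $F(S)\cap VI(C,A)$ is closed and convex, because it is cut out of $C$ by continuous affine inequalities in $p$. These are the inequalities of Lemma 2.1 together with $\phi(p,Sx)-\phi(p,x)\le0$, $x\in E$. The choice $x=p$ in the latter forces $Sp=p$.

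## 3. Main Results

### 3.1. A variational inequality and one relatively nonexpansive map

**Theorem 3.1** (Chidume, Adamu and Okereke [9, Theorem 3.1]). *Let $C$ be a nonempty, closed and convex subset of a uniformly smooth, 2-uniformly convex real Banach space $E$. Suppose that $A:E\to E^*$ is monotone on $C$ and $k$-Lipschitz on $E$, that $S:E\to E$ is relatively nonexpansive, and that $\Omega:=F(S)\cap VI(C,A)\neq\emptyset$. Let $\lambda\in(0,1)$ satisfy $\lambda k<\alpha$, with $\alpha$ as in P1. Let $\{\alpha_n\}\subset[0,1]$ satisfy $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Then, for every $x_0\in E$, the sequence defined by*
$$\begin{cases}
y_n=\Pi_CJ^{-1}(Jx_n-\lambda Ax_n),\\
T_n=\{z\in E:\langle z-y_n,Jx_n-\lambda Ax_n-Jy_n\rangle\le0\},\\
t_n=\Pi_{T_n}J^{-1}(Jx_n-\lambda Ay_n),\\
z_n=J^{-1}(\alpha_nJx_0+(1-\alpha_n)Jt_n),\\
x_{n+1}=J^{-1}(\lambda Jx_n+(1-\lambda)JSz_n)
\end{cases} \tag{3.1}$$
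*converges strongly to $q=\Pi_\Omega x_0$.*

*Proof.* Put $\sigma=\alpha-\lambda k>0$, $c=\lambda(1-\lambda)\sigma$, and
$$\gamma_n=(1-\lambda)\alpha_n,\qquad a_n=\phi(q,x_n),\qquad b_n=\phi(q,x_0)-\phi(z_n,x_0).$$
Let $r_n$ be the sum of the five squared distances between consecutive points of the chain
$$z_n,\quad t_n,\quad y_n,\quad x_n,\quad x_{n+1},\quad Sz_n .$$
We consider only $n$ so large that $1-\alpha_n\ge\lambda$.

**Step 1.** We show that
$$a_{n+1}\le(1-\gamma_n)a_n+\gamma_nb_n-c\,r_n. \tag{3.2}$$

By (2.1), $C\subset T_n$, and so $q\in T_n$. Apply P2 twice, using $t_n\in T_n$ in the first line and (2.1) for $t_n$ in the second:
$$\begin{aligned}
\phi(t_n,y_n)&\le\phi(t_n,x_n)-\phi(y_n,x_n)+2\lambda\langle t_n-y_n,Ax_n\rangle,\\
\phi(q,t_n)&\le a_n-\phi(t_n,x_n)+2\lambda\langle q-t_n,Ay_n\rangle.
\end{aligned}$$
Lemma 2.1 gives $\langle q-y_n,Ay_n\rangle\le0$. Adding the two lines, and then using P1 and the Lipschitz condition, we get
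$$\begin{aligned}
\phi(q,t_n)&\le a_n-\phi(y_n,x_n)-\phi(t_n,y_n)+2\lambda\langle t_n-y_n,Ax_n-Ay_n\rangle\\
&\le a_n-\sigma\big(\|y_n-x_n\|^2+\|t_n-y_n\|^2\big).
\end{aligned} \tag{3.3}$$
Next, P3 and $\phi(q,Sz_n)\le\phi(q,z_n)$ give
$$\begin{aligned}
\phi(q,z_n)&=\alpha_nb_n+(1-\alpha_n)[\phi(q,t_n)-\phi(z_n,t_n)],\\
a_{n+1}&\le\lambda[a_n-\phi(x_{n+1},x_n)]+(1-\lambda)[\phi(q,z_n)-\phi(x_{n+1},Sz_n)].
\end{aligned}$$
Substitute (3.3) into the first of these lines, and the result into the second. By P1, each of the five squared distances is subtracted with a coefficient of at least $c$. This proves (3.2).

**Step 2.** Given $\varepsilon>0$, we show that
$$a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\varepsilon\quad\text{for all large }n. \tag{3.4}$$

Suppose that the inequality fails on an infinite set $N$ of indices. For $n\in N$, (3.2) yields
$$0\le c\,r_n<\gamma_n(b_n-\varepsilon)\le\gamma_n\phi(q,x_0). \tag{3.5}$$
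Thus $r_n\to0$ along $N$. Moreover $b_n>\varepsilon$ for $n\in N$, that is, $\phi(z_n,x_0)<\phi(q,x_0)-\varepsilon$. By P1, $\{z_n\}_{n\in N}$ is bounded. After shrinking $N$, we have $z_n\rightharpoonup p$ along $N$, and weak lower semicontinuity gives
$$\phi(p,x_0)\le\phi(q,x_0)-\varepsilon. \tag{3.6}$$

Since $r_n\to0$, all distances between points of the chain tend to zero along $N$. Hence $p\in F(S)$ by Definition 2.2(iii), and $p\in C$ because $y_n\rightharpoonup p$. Along $N$, the points $x_n,y_n$ are bounded and $x_n-y_n\to0$, so $Jx_n-Jy_n\to0$ and $Ax_n-Ay_n\to0$. For $v\in C\subset T_n$, monotonicity and the definition of $T_n$ give
$$\lambda\langle v-y_n,Av\rangle\ge\lambda\langle v-y_n,Ay_n\rangle\ge\langle v-y_n,\,Jx_n-Jy_n-\lambda(Ax_n-Ay_n)\rangle\to0 .$$
Therefore $\langle v-p,Av\rangle\ge0$, and $p\in\Omega$ by Lemma 2.1. As $q$ minimizes $\phi(\cdot,x_0)$ on $\Omega$, this contradicts (3.6) and proves (3.4).

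Iterating (3.4) from a large index $m$, and using $\sum\gamma_j=\infty$, we obtain
$$a_{n+1}-\varepsilon\le(a_m-\varepsilon)\prod_{j=m}^{n}(1-\gamma_j)\to0 .$$
Since $\varepsilon$ is arbitrary, $a_n\to0$. By P1, $x_n\to q$. □

### 3.2. A variational inequality and a convex feasibility problem

In [9], countable families are handled by quoting a result of Kohsaka and Takahashi [12]. In the present setting, that result also follows from P2.

**Theorem 3.2** (cf. [9, Theorem 3.2]). *Let $E$, $C$, $A$, $\lambda$ and $\{\alpha_n\}$ be as in Theorem 3.1. Let $S_i:E\to E$, $i\ge1$, be relatively nonexpansive, put $F=\bigcap_{i\ge1}F(S_i)$, and suppose that $F\cap VI(C,A)\ne\emptyset$. Given $\eta_i,\mu_i\in(0,1)$ with $\sum\eta_i=1$, define*
$$Sx=J^{-1}\Big(\sum_{i\ge1}\eta_i\big(\mu_iJx+(1-\mu_i)JS_ix\big)\Big).$$
*Then the sequence (3.1) converges strongly to $\Pi_{F\cap VI(C,A)}x_0$.*

*Proof.* With $S_0=I$, we can write $JSx=\sum_{i\ge0}\tau_iJS_ix$, where $\tau_i>0$ and $\sum\tau_i=1$. Let $u\in F$. Since $\alpha\|u-S_ix\|^2\le\phi(u,x)$ for all $i$, the series converges absolutely. Averaging P2 with the weights $\tau_i$ gives
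$$\phi(u,Sx)=\sum_{i\ge0}\tau_i[\phi(u,S_ix)-\phi(Sx,S_ix)]\le\phi(u,x)-\alpha\sum_{i\ge0}\tau_i\|Sx-S_ix\|^2. \tag{3.7}$$

Suppose that $v_n\rightharpoonup v$ and $v_n-Sv_n\to0$. Uniform continuity of $J$ on bounded sets gives $\phi(u,v_n)-\phi(u,Sv_n)\to0$. By (3.7), $v_n-S_iv_n\to0$ for every $i$, and so $v\in F$.

Constant sequences now show that $F(S)\subset F$, and the reverse inclusion is clear. Thus $S$ is relatively nonexpansive with $F(S)=F$, and Theorem 3.1 applies. □

The condition $\lambda<1$ is implicit in [9, Theorem 3.2]. It cannot be omitted, since $\lambda=1$ makes $\{x_n\}$ constant.

**Remark 3.1.** The proof of Theorem 3.1 is simpler than the earlier arguments known to us in the following respects.

1. *Boundedness is not a separate step.* In (1.1), the anchor term can be controlled only after the iterates have been bounded, whichever lemma on real sequences is used afterwards. Here the single line (3.5) gives both boundedness and vanishing residuals, at the only indices where they are needed.

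2. *There are no cases, either in the proof or inside a quoted result.* The lemmas of [11, 15, 18, 21] are replaced by the product at the end of the proof.

3. *One identity replaces several estimates.* P3 does the work of the convexity bound, the linearization [9, Lemma 2.9] and the gauge inequality [9, Lemma 2.5]. The last of these is stated only on bounded sets, whereas P3 holds everywhere. The variational characterization of $q$ is not needed either.

4. *Few prerequisites remain.* The proof in [9] rests on ten preliminary lemmas, including Rockafellar's maximality theorem. We use only P1 and (2.1) from among them, together with Minty's lemma, and all three are proved in Section 2.

**Remark 3.2.** The individual ingredients are not new. P2 is the identity of Chen and Teboulle [8], and P3 is a form of the bias–variance identity for Bregman distances (cf. [3]). Estimate (3.3) is the standard one from [7, 9]. Comparing a weak limit with $q$ by lower semicontinuity is familiar from hybrid projection methods [17], and similar comparisons occur in hierarchical minimization [5].

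The nearest relatives of Step 2 are the subsequence criteria of [11, 18] and a device used for split feasibility problems, whose origin we have not traced. That device avoids cases by absorbing the residual, divided by $\gamma_n$, into the last term of (1.1). The versions we know still bound the iterates first and finish with Xu's lemma. Our contribution is the use of the exact term $b_n$ in (3.2), and the resulting shortcut (3.5).

## 4. Illustration

The following example shows that the nonmonotone behaviour treated as a second case in [9] does occur, and that (3.4) can fail for $\varepsilon=0$.

**Example 4.1.** Take $E=C=\mathbb R$, $A=0$, $Sx=x/2$, $\lambda=1/2$ and $x_0=1$. Let $\alpha_n=1/(n+1)$ for even $n$ and $\alpha_n=0$ for odd $n$. Then $q=0$, $x_n>0$, and
$$x_{n+1}=\tfrac14(3-\alpha_n)x_n+\tfrac14\alpha_n .$$
For odd $n$, we have $x_{n+1}=\frac34x_n$. If $\{x_n\}$ were eventually nonincreasing, it would therefore be summable. This is impossible, because $x_{n+1}\ge\alpha_n/4$. Hence $a_n=x_n^2$ increases infinitely often, although it tends to zero by Theorem 3.1.

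## 5. Conclusion

Under the original hypotheses of [9], strong convergence of algorithm (3.1) follows from applying the three-point identity to each of its four updates and taking one weakly convergent subsequence. Keeping the anchor term exact removes the need for a preliminary bound on the iterates and for a case analysis.
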